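# Why Induction Heads Look Back an Odd Number of Tokens: Taking Logarithms in Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention-only transformers trained on random Markov chains develop a preference for looking back an odd number of tokens. This has been regarded as a side effect of training, since counting bigrams needs only the previous token. We ask which positional weights actually minimize the loss. On symmetric chains, we prove that every near-optimal minimal model stores the Taylor coefficients of the log-odds in its positional embedding. With two states, the weights on lags $1,2,3,\dots$ must approach the proportions $1,0,\frac13,0,\frac15,\dots$. The same proportions are forced in a softmax induction head, which we show runs Schur's algorithm from complex analysis. Under the Dirichlet($\alpha$) prior on any number $k$ of states, the gradient alternates between odd and even lags $j$, with amplitude asymptotic to a positive multiple of $j^{-2(k-1)\alpha}$. Hence the bigram solution is not a stationary point of the minimal model in the long-context limit.

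## 1 Introduction

Edelman et al. (2024) introduced in-context learning of Markov chains (ICL-MC), a task in which each sequence comes from a freshly drawn transition matrix. Two-layer transformers trained on it form *statistical induction heads*. The first layer looks one token back, and the second averages the tokens that followed earlier copies of the current token.

They also observed that, during training, the first layer favors lags $3,5,\dots$ over lags $2,4,\dots$. They derived this pattern for two states, from two gradient steps on a minimal model, and interpreted the extra weights as spurious.

We ask whether the extra weights are *useful*. An induction head produces probabilities, while the output softmax expects log-probabilities, and an attention-only model has no MLP to convert between them. Edelman et al. note this mismatch and suggest an affine approximation. But statistics at lag $j$ reveal the $j$-th power of the transition matrix, and powers can be combined into a logarithm. Our findings are as follows.

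- **The optimal positional embedding is a Taylor series.** On symmetric chains, the excess loss of the minimal model can be made polynomially small in the context length. All weights that achieve this approach one explicit alternating profile. Looking only one token back costs a constant (Theorem 3.1).
- **Softmax heads run Schur's algorithm.** On symmetric binary chains, the positional weights are the Schur parameters of the function that the head computes. Vanishing excess loss forces weights proportional to $1/j$ on odd lags (Theorem 3.2).
- **Training does not remove the even/odd signal.** For every Dirichlet($\alpha$) prior and every number of states, the gradient at long lags alternates, at any finite-range weights that favor matching tokens. We find its exact asymptotics (Theorem 3.3).

### 1.1 Related Work

**Induction Heads.** Induction heads were identified by Elhage et al. (2021) and Olsson et al. (2022). Nichani et al. (2024) prove that gradient descent finds the previous-token head, using a loss that itself takes the logarithm of the head's output. The reduced model of Gibson et al. (2026) also reads that output as a probability vector. We study the same circuit with its output read as logits, which changes the optimum. D'Angelo et al. (2026) show that soft attention smooths counts in short contexts. The effect studied here persists in infinite contexts.

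**Spectra and Attention.** Piotrowski et al. (2025) relate attention patterns to powers of the eigenvalues of a fixed hidden Markov model. In our setting the eigenvalue changes from sequence to sequence, and the weights encode a function of it. The recursion we find is due to Schur (1917). Related correspondences are known for Ising chains (Damanik et al., 2013).

**Random Markov Chains.** Chafaï (2010) studies the Dirichlet ensemble of transition matrices. Tournier (2009) shows that small traps govern exit times in Dirichlet environments. We follow that principle, but need signed asymptotics for high powers of a matrix of fixed size.

## 2 Setup

### 2.1 ICL-MC Task

We draw a transition matrix $P$ on $k\ge2$ states and sample $x_1,\dots,x_t$, starting from the stationary distribution $\pi$. A model outputs logits $z\in\mathbb R^k$ at the last position. Its excess loss is
$$\mathcal L_t=\mathbb E\,\mathrm{KL}\big(P_{x_t,:}\,\|\,\mathrm{softmax}(z)\big),$$
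which differs from the cross-entropy by a constant. We use two kinds of prior.

**Dirichlet prior.** The rows of $P$ are independent with law $\mathrm{Dir}(\alpha,\dots,\alpha)$, where $\alpha>0$.

**Symmetric prior.** Here $P=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/k$ with $\lambda\in(-\frac1{k-1},1)$. We assume that $\lambda$ has a bounded density that is bounded away from zero near $\lambda=0$. For $k\ge3$ we also assume that its support is a compact subset of the open interval. For $k=2$, this covers both of the $a=b$ distributions analyzed by Edelman et al.

### 2.2 The Target Logits

On a symmetric chain, the logit of the current token should exceed the others by
$$\zeta^*(\lambda)=\log\frac{1+(k-1)\lambda}{1-\lambda}.$$
Its Taylor coefficients at zero are $u_0^*=0$ and
$$u_j^*=\frac{1-(1-k)^j}{j},\qquad j\ge1.$$

### 2.3 Architectures

We index positional weights by lag, so our $v_j$ is $v_{j+1}$ in Edelman et al.

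**Minimal model.** With parameters $W\in\mathbb R^{k\times k}$ and $v\in\mathbb R^t$, their model is
$$z_i=\frac1t\sum_{s=1}^t\mathbb 1\{x_s=i\}\sum_{j=0}^{s-1}v_jW_{x_t,x_{s-j}}.\tag{1}$$
The factor $1/t$ only rescales $v$. The *bigram solution* has $W=I$ and $v$ supported on lag 1.

**Softmax head.** With parameters $c>0$ and $v_0,\dots,v_L\ge0$, let
$$z=c\,\frac{\sum_{s>L}\omega_se_{x_s}}{\sum_{s>L}\omega_s},\qquad \omega_s=\exp\Big(\sum_jv_j\mathbb 1\{x_{s-j}=x_t\}\Big).\tag{2}$$
This is the usual two-layer induction circuit. The first layer puts attention $v_j/\sum_iv_i$ on lag $j$. The second matches the result against $x_t$ at inverse temperature $\sum_iv_i$.

**Long contexts.** Fix the parameters, with $v$ finitely supported. By the ergodic theorem and bounded convergence,
$$\mathcal L_t\to\mathcal L_\infty=\mathbb E\sum_m\pi_m\mathrm{KL}(P_{m,:}\,\|\,q_m),\qquad q_m=\mathrm{softmax}(z^m).$$
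For the two models respectively,
$$z^m_i=\sum_{j,l}v_jW_{ml}\pi_l(P^j)_{li},\qquad z_i^m=c\,\frac{\mathbb E_P[\omega^m\mathbb 1\{y_0=i\}]}{\mathbb E_P[\omega^m]}.\tag{3}$$
Here $y$ is a stationary copy of the chain and $\omega^m=\exp(\sum_jv_j\mathbb 1\{y_{-j}=m\})$.

## 3 Theoretical Findings

All proofs are in Appendix A.

### 3.1 The minimal model stores a Taylor series

Let $w$ be $1/k$ times the difference between the average diagonal and average off-diagonal entries of $W$.

**Theorem 3.1.** *Consider the minimal model under a symmetric prior, with $t\ge3$.*

*(a) There is $\nu>0$ such that $\inf_v\mathcal L_t=O(t^{-\nu})$ for each fixed $W=w_0\mathbf 1\mathbf 1^\top+w_1I$ with $w_1\neq0$. For $k=2$, any $\nu<1/2$ works.*

*(b) For all $W,v$ with $\mathcal L_t\le1$, and all $1\le j\le t-2$,*
$$\Big|\Big(1-\frac{j+1}t\Big)wv_j-u_j^*\Big|\le C_j(\log t)^{2j+2}\sqrt{\mathcal L_t+1/t}.$$

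*(c) If $v_j=0$ for all $j>L$, then $\mathcal L_t\ge b_L>0$.*

*The constants $C_j$ and $b_L$ do not depend on $W$, $v$ or $t$.*

**The pattern is necessary.** Take any models whose excess loss is polynomially small in $t$, such as global minimizers. For each fixed $j\ge1$, they satisfy $v_j/v_1\to u_j^*/k$. This limit does not depend on the distribution of $\lambda$.

| Lag $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $k=2$ | $1$ | $0$ | $1/3$ | $0$ | $1/5$ |
| $k=3$ | $1$ | $-1/2$ | $1$ | $-5/4$ | $11/5$ |

**Gradient descent finds it.** Fix $W$ as in (a), which is the form Edelman et al. obtain after one gradient step. The loss is convex and smooth in $v$, so gradient descent with a small step size approaches its infimum. Training $v$ long enough therefore produces this profile, even if it starts at the bigram solution.

### 3.2 Softmax heads run Schur's algorithm

Put $\gamma_j=(e^{v_j}-1)/(e^{v_j}+k-1)\in[0,1)$, and define functions of $\lambda$ by
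$$f_{L+1}=0,\qquad f_j=\Phi_{\gamma_j}(\lambda f_{j+1}),\qquad \Phi_\gamma(f)=\frac{\gamma+f+(k-2)\gamma f}{1+(k-1)\gamma f}.\tag{4}$$

**Theorem 3.2.** *Consider softmax heads, with $L$ arbitrary, under a symmetric prior.*

*(a) Up to an additive constant, $z^m=cf_0(\lambda)e_m$.*

*(b) If $k=2$, then $\inf\mathcal L_\infty=0$. Along every sequence of heads with $\mathcal L_\infty\to0$, we have $c\to\infty$ and*
$$cv_j\to\begin{cases}4/j&j\text{ odd},\\0&j\text{ even}.\end{cases}$$

*(c) If $k\ge3$, then $\inf\mathcal L_\infty>0$.*

For $k=2$, recursion (4) reads
$$f_j=\frac{\gamma_j+\lambda f_{j+1}}{1+\gamma_j\lambda f_{j+1}},\qquad\gamma_j=\tanh(v_j/2).$$
This is Schur's parametrization of holomorphic self-maps of the unit disc.

**Near-optimal attention is diffuse.** Since $\sum_{j\text{ odd}}1/j$ diverges, part (b) forces the share of first-layer attention on the previous token to tend to *zero*.

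**More states need negative weights.** The obstruction in (c) is that $u_2^*<0$, whereas attention weights are nonnegative.

### 3.3 Beyond symmetric chains: the Dirichlet prior

Let $G_j=-\partial\mathcal L_\infty/\partial v_j$, computed from (3). This is defined for every lag, including those outside the support of $v$.

**Theorem 3.3.** *Fix $k\ge2$ and $\alpha>0$. Consider any softmax head, or any minimal model with $v$ finitely supported and $W_{aa}>W_{ab}$ for all $a\ne b$. Under the Dirichlet prior there is $A>0$ such that*
$$G_j-G_{j+1}=(-1)^{j+1}\,(A+o(1))\,j^{-2(k-1)\alpha}\qquad(j\to\infty).$$

The proof gives a formula for $A$. It also applies to the margin loss in its linear regime, where each $q_m$ is replaced by the uniform distribution.

**The bigram solution is not stationary.** Every sufficiently large odd lag is favored over both its neighbors, so infinitely many $G_j$ are nonzero. Each minimal model in the theorem, including the bigram solution at any scale, can therefore be strictly improved by changing one weight.

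**The signal comes from two-cycles.** It is carried by rare chains that bounce between two states for a long time. Such a chain has $2(k-1)$ small entries, which explains the exponent.

**Saturation hides the signal.** For softmax heads, the proof gives $A\le C_{k,\alpha}\,c\,e^{-|\Delta|}$, where $\Delta=\sum_j(-1)^{j+1}v_j$. The signal thus becomes exponentially weak as attention to the previous token hardens. This is consistent with the sharp heads seen at the end of training by Edelman et al.

## 4 Conclusion and Discussion

The even/odd pattern lets an induction head turn counts into logits. On symmetric chains we have determined the weights that this requires. Under the Dirichlet prior we have shown that the alternating signal persists for every alphabet size, although we have not identified the optimal weights there. Our results concern circuits (1) and (2). A model with an MLP or more heads may compute the logarithm in other ways, which suggests testing whether the pattern weakens when these are added.

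## A Proofs

**Setup and notation.** Constants $C$ may change from line to line and may depend on $k$ and the prior. For a symmetric prior, fix $0<r\le1/(4k)$ such that the density is bounded away from zero on $[-r,r]$. Write $\mathbb E_\lambda$ for expectation given $\lambda$. Since the Hessian of log-sum-exp is a covariance matrix,
$$\mathrm{KL}(\mathrm{softmax}(z')\,\|\,\mathrm{softmax}(z))\le\tfrac12\|z-z'\|_\infty^2.\tag{5}$$

### A.1 Proof of Theorem 3.1

**Part (a).** Let $p(\lambda)=\sum_{j\le L}p_j\lambda^j$ with $1\le L<t$, and set $v_j=kp_j/w_1$. Then
$$z_i=\sum_{j,l}v_jW_{x_t,l}N_j(l,i),\qquad N_j(l,i)=\frac1t\sum_{s>j}\mathbb 1\{x_{s-j}=l,\ x_s=i\}.$$
The mean of $N_j$ is $(1-j/t)P^j/k$. Two indicators at distance $d>j$ have covariance at most $|\lambda|^{d-j}$ in absolute value. Hence
$$\mathbb E_\lambda\big(N_j(l,i)-(P^j)_{li}/k\big)^2\le C\min\Big\{1,\frac{L+(1-|\lambda|)^{-1}}t\Big\},$$
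whose average over $\lambda$ is at most $C(L+\log t)/t$.

Replacing $N_j$ by $P^j/k$ turns $z$ into $p(\lambda)e_{x_t}$ plus a constant vector. By (5), with $C$ depending also on $W$,
$$\mathcal L_t\le\mathbb E(p-\zeta^*)^2+C\Big(\sum_j|p_j|\Big)^2\frac{L+\log t}t.$$

For $k=2$, take the Taylor polynomial of $\zeta^*$ at zero. Then $\sum|p_j|=O(\log L)$ and
$$\int_{-1}^1(p-\zeta^*)^2\le\sum_{i,j>L}\frac8{ij(i+j)}\le4\Big(\sum_{j>L}j^{-3/2}\Big)^2\le\frac{16}L.\tag{6}$$
Choose $L=\lceil\sqrt t\rceil$.

For $k\ge3$, take the Taylor polynomial at the midpoint of $(-\frac1{k-1},1)$. The only singularities of $\zeta^*$ are the endpoints, so the error on the support of the prior decays geometrically in $L$. Also $\sum|p_j|\le e^{CL}$. Choose $L$ to be a sufficiently small multiple of $\log t$.

**Parts (b) and (c).** We may assume $\mathcal L_t\le1$.

*First step: reduce to one logit.* Define
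$$\chi(l,m)=\frac{k\mathbb 1\{l=m\}-1}{k-1},\qquad\zeta=\sum_i\chi(i,x_t)z_i=\frac1t\sum_s\sum_{j<s}v_j\chi(x_s,x_t)W_{x_t,x_{s-j}}.\tag{7}$$
Given $\lambda$ and the context, the KL divergence is convex in $z$ and symmetric in the coordinates other than $x_t$. Averaging those coordinates bounds it below by $\ell(\zeta)-\ell(\zeta^*)$, where
$$\ell(\zeta)=\log(e^\zeta+k-1)-P_{11}\zeta.$$
The function $\ell$ is convex and minimized at $\zeta^*$. For $|\lambda|\le r$, its second derivative is uniformly bounded away from zero within distance 1 of $\zeta^*$. So the difference is at least $C^{-1}\min\{|\zeta-\zeta^*|,|\zeta-\zeta^*|^2\}$. By Cauchy–Schwarz,
$$\int_{-r}^r\mathbb E_\lambda|\zeta-\zeta^*(\lambda)|\,d\lambda\le C\sqrt{\mathcal L_t}.\tag{8}$$

*Second step: extract a polynomial.* Replace $x_t$ by an independent uniform token, as in the task of Nichani et al. Let $U(\lambda)$ be the resulting mean of $\zeta$. Since $kP_{li}\ge1-k|\lambda|$, the new law has density at most 2 with respect to the old one when $|\lambda|\le r$. Thus
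$$\int_{-r}^r|U-\zeta^*|\le C\sqrt{\mathcal L_t}.\tag{9}$$
The vector $\chi(\cdot,m)$ is an eigenvector of $P$ with eigenvalue $\lambda$, and $k^{-2}\sum_{l,m}\chi(l,m)W_{ml}=w$. So each summand of (7) with $s<t$ has mean $wv_j\lambda^j$. The summands with $s=t$ have means independent of $\lambda$. Therefore
$$U(\lambda)=u_0+\sum_{j=1}^{t-2}u_j\lambda^j,\qquad u_j=\Big(1-\frac{j+1}t\Big)wv_j\quad(j\ge1).$$
The function $\zeta^*$ has positive $L^1[-r,r]$ distance from the polynomials of degree at most $L$. With (9), this proves (c).

*Third step: bound the coefficients crudely.* For $|\lambda|\le r/t$, every sequence has probability at least $(1-kr/t)^tk^{-t}\ge k^{-t}/2$. Hence $\mathbb E_0|\zeta|\le2\mathbb E_\lambda|\zeta|$. Integrating over these $\lambda$ and using (8) gives $\mathbb E_0|\zeta|\le Ct$.

At $\lambda=0$ the tokens are independent, and $\chi$ has mean zero in each argument. For $1\le j\le t-2$, only one summand of (7) involves both $x_1$ and $x_{j+1}$. Using $\frac1k\sum_i\chi(i,l)\chi(i,m)=\chi(l,m)/(k-1)$, we obtain
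$$\mathbb E_0[\zeta\,\chi(x_1,x_{j+1})]=\frac{wv_j}{(k-1)t}.$$
So $|u_j|\le Ct^2$ for every $j\ge1$.

*Fourth step: identify the coefficients.* Let $Q$ be the degree-$d$ Taylor polynomial of $U-\zeta^*$. On $[-r,r]$ the remainder is at most $Ct^22^{-d}$. This is at most $1/t$ for some $d$ with $j\le d\le C_j\log t$. By (9), $\|Q\|_1\le C\sqrt{\mathcal L_t+1/t}$, with norms taken on $[-r,r]$.

Markov's inequality for polynomials of degree at most $d$ states that $\|Q'\|_\infty\le d^2\|Q\|_\infty/r$. It implies that $|Q|\ge\|Q\|_\infty/2$ on an interval of length $r/(2d^2)$, so $\|Q\|_\infty\le4d^2\|Q\|_1/r$. Applying the inequality $j$ more times gives
$$|u_j-u_j^*|=|Q^{(j)}(0)|/j!\le C_jd^{2j+2}\|Q\|_1,$$
which is (b). ∎

### A.2 Proof of Theorem 3.2

**Part (a).** Consider distributions of the form $fe_m+(1-f)\mathbf 1/k$. A step of the chain replaces $f$ by $\lambda f$. Multiplying the mass at $m$ by $e^{v_j}$ and normalizing replaces $f$ by
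$$\frac{e^{v_j}(1+(k-1)f)-(1-f)}{e^{v_j}(1+(k-1)f)+(k-1)(1-f)}=\Phi_{\gamma_j}(f).$$
Start with the uniform law of $y_{-L-1}$ and alternate these operations. By the Markov property, the result is $z^m/c$.

**Part (b).** Fix $L$, set $\gamma_j=u_j^*/c$ for $j\le L$, and let $c\to\infty$. By (4), $cf_0\to\sum_{j\le L}u_j^*\lambda^j$ uniformly on $[-1,1]$. By (5) and (6), $\inf\mathcal L_\infty=0$.

Now take any sequence with $\mathcal L_\infty\to0$, padding the weights with zeros. It suffices to prove the limits along some subsequence of each subsequence. We may therefore assume that $cf_0\to\zeta^*$ almost everywhere on $[-r,r]$. Fix a point $\lambda_0\in(0,r)$ of convergence.

For $0\le\gamma<1$ and complex $|f|<1$,
$$\Big|\frac{\gamma+f}{1+\gamma f}\Big|\le\frac{\gamma+|f|}{1+\gamma|f|}<1,$$
and the middle expression increases with $|f|$. By induction, $|f_j|<1$ on the unit disc, and $|f_j(\lambda)|\le f_j(\lambda_0)$ for complex $|\lambda|\le\lambda_0$. The functions $cf_0$ are thus uniformly bounded on $|\lambda|<\lambda_0$. By Vitali's theorem they converge to $\zeta^*$ there, locally uniformly.

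If $c$ stayed bounded along a subsequence, Vitali's theorem on the unit disc would make $\zeta^*$ bounded on that disc. It is not, so $c\to\infty$.

Suppose that $cf_j\to\sum_{i\ge j}u_i^*\lambda^{i-j}$ locally uniformly, as we have shown for $j=0$. Evaluating at zero gives $c\gamma_j\to u_j^*$, so $\gamma_j\to0$. Inverting (4) gives
$$\lambda\,cf_{j+1}=\frac{cf_j-c\gamma_j}{1-\gamma_jf_j}.$$
With the maximum principle, this yields the same convergence for $j+1$. Hence $c\tanh(v_j/2)\to u_j^*$ for every $j$, and so $cv_j\to2u_j^*$.

**Part (c).** Suppose $\mathcal L_\infty\to0$, and choose a subsequence and $\lambda_0$ as above. Write
$$\Phi_\gamma(f)=\gamma+\frac{\kappa(\gamma)f}{1+(k-1)\gamma f},\qquad\kappa(\gamma)=(1-\gamma)(1+(k-1)\gamma)\in[0,k].$$
Since $\Phi_\gamma(f)$ is symmetric in $\gamma$ and $f$, it is at least $\max\{\gamma,f\}$ for $f\in[0,1]$. Thus $\gamma_j\lambda_0^j\le f_0(\lambda_0)$.

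For complex $|f|\le1/(2k)$ we have $|\Phi_\gamma(f)|\le\gamma+2k|f|$. So on $|\lambda|\le\lambda_0/(4k)$, backward induction gives
$$|f_j|\le\gamma_j+\tfrac{\lambda_0}2|f_{j+1}|\le2,\qquad|cf_0|\le c\sum_j\gamma_j(\lambda_0/2)^j\le2cf_0(\lambda_0).$$
By Vitali's theorem, the Taylor coefficients of $cf_0$ converge to those of $\zeta^*$. In particular $c\gamma_0\to0$. But the coefficient of $\lambda^2$ is
$$c\,\kappa(\gamma_0)\big(\kappa(\gamma_1)\gamma_2-(k-1)\gamma_0\gamma_1^2\big)\ge-k^2c\gamma_0,$$
which cannot converge to $u_2^*<0$. ∎

### A.3 High powers of a Dirichlet matrix

Put $\theta=2(k-1)\alpha$, and let $\|\cdot\|$ denote the maximum absolute row sum. For any positive numbers $\tau_{ab}$,
$$\Pr(P_{ab}\le\tau_{ab}\text{ for all }a,b)\le C\prod_{a,b}\tau_{ab}^\alpha.\tag{10}$$
Indeed, each row has an entry of size at least $1/k$, whose threshold must then be at least $1/k$. On that event the other entries have joint density at most $C\prod P_{ab}^{\alpha-1}$. Integrate, and sum over the choices of large entries.

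**Lemma A.1.** *For a stochastic matrix $P$, let $\rho=\max|\lambda|^{\lfloor n/k\rfloor}|1-\lambda|$ over its eigenvalues. Then $\|P^n(I-P)\|\le C\rho^{1/(k+1)}$.*

*Proof.* The matrix $B=P^{\lfloor n/k\rfloor}(I-P)$ has norm at most 2 and spectral radius $\rho$. Cayley–Hamilton gives $\|B^k\|\le C\rho$, so $\|P^n(I-P)^k\|\le C\rho$.

Let $M=\frac1d\sum_{i<d}P^i$. Then $\|M(I-P)\|\le2/d$, and $I-M=(I-P)R$ for a polynomial $R$ in $P$ with $\|R\|\le d$. Multiply the identity
$$I=(I-M)^k+M\sum_{i<k}(I-M)^i$$
by $P^n(I-P)$ to get $\|P^n(I-P)\|\le C(d^k\rho+1/d)$. Take $d=\lceil\rho^{-1/(k+1)}\rceil$, or let $d\to\infty$ if $\rho=0$. ∎

**Lemma A.2.** *Fix $\eta\in(0,1)$ and put $\beta=\sin(\pi/k)$. Call an eigenvalue $\lambda\ne1$ slow if $|\lambda|\ge1-\epsilon$. As $\epsilon\to0$:*

*(i) A slow eigenvalue with $|1-\lambda|\le\beta$ satisfies $|1-\lambda|\le2\epsilon/\beta$. One exists with probability at most $\epsilon^{\theta-o(1)}$.*

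*(ii) Outside an event of probability at most $\epsilon^{\theta+\alpha\eta-o(1)}$, a slow eigenvalue with $|1-\lambda|>\beta$ forces $P_{ab},P_{ba}\ge1-C\epsilon^{1-\eta}$ for some $a\neq b$.*

*Proof.* Dmitriev and Dynkin (1946) show that every eigenvalue of a $k\times k$ stochastic matrix satisfies $1-\operatorname{Re}\lambda\ge\beta|1-\lambda|$. For a slow eigenvalue this gives
$$2\epsilon\ge1-|\lambda|^2\ge|1-\lambda|(2\beta-|1-\lambda|),$$
which proves the first claim.

*Normalization.* Take a right eigenvector for $\lambda$. It is nonconstant and has $\pi$-mean zero.

In case (i), rescale and translate it to a vector $h$ whose entries have the unit disc as their smallest enclosing disc, and set $\sigma=1$. Before translation the entries have zero in their convex hull, so they have modulus at most 2. Thus $\|Ph-h\|_\infty\le2|1-\lambda|$.

In case (ii), rescale it to a vector $h$ with $\|h\|_\infty=1$, and set $\sigma=\lambda$.

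In both cases $\|Ph-\sigma h\|_\infty\le C\epsilon$. Define
$$D_a=1-|h_a|^2+\epsilon,\qquad T_{ab}=D_b+|h_b-\sigma h_a|^2.$$
Expanding the square gives $\sum_bP_{ab}T_{ab}\le1-|\sigma h_a|^2+C\epsilon\le CD_a$. Hence
$$P_{ab}\le CD_a/T_{ab}.\tag{11}$$

*Counting small entries.* Let $N=\lfloor\log_2(1/\epsilon)\rfloor$. At each level $1\le\ell\le N$, put $S_\ell=\{a:D_a\le2^{-\ell}\}$. For $a\in S_\ell$, call $(a,b)$ an *edge* if $T_{ab}\le2^{-\ell}$, and *blocked* otherwise. Edges stay inside $S_\ell$.

If $(a,b)$ is blocked at $n_{ab}$ levels, then (11) gives $P_{ab}\le C2^{-n_{ab}}$. Apply (10) and a union bound over integer arrays $(n_{ab})$. The probability that some eigenvector yields $\sum n_{ab}\ge M$ is at most
$$C(N+1)^{k^2}2^{-\alpha M}.\tag{12}$$

*Case (i).* The entries of $h$ on the unit circle have zero in their convex hull, so two of them are at distance at least 1. Their states belong to every $S_\ell$. They lie in different connected components of the edge graph whenever $k2^{-\ell/2}<1$.

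Every pair leaving a component is blocked, and a nonempty proper subset of the states has at least $k-1$ such pairs. So $\sum n_{ab}\ge2(k-1)N-C$, and (12) proves (i).

*Case (ii).* Choose $a$ with $|h_a|=1$ and $b$ with $P_{ab}\ge1/k$. By (11), $T_{ab}\le C\epsilon$, whereas $T_{aa}\ge\beta^2$. Thus $b\ne a$ and $D_a,D_b\le C\epsilon$. In particular $|S_\ell|\ge2$ for $\ell\le N-C$.

For $\ell\ge C$, the endpoints of an edge have no common out-neighbor. Indeed, edges $(i,l)$, $(i,m)$ and $(l,m)$ would give $|1-\lambda||h_l|\le3\cdot2^{-\ell/2}$, while $|h_l|^2\ge1/2$.

We now count edges as in Mantel's theorem. Let $s=|S_\ell|$, and take a vertex of maximum out-degree $d$. Its $d$ out-neighbors have out-degree at most $s-d$, and the other $s-d$ vertices have out-degree at most $d$. There are at most $2d(s-d)\le\lfloor s^2/2\rfloor$ edges, so at least $sk-\lfloor s^2/2\rfloor$ pairs are blocked. This number equals $2k-2$ for $s=2$ and is at least $2k-1$ for $3\le s\le k$.

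If $|S_{\lceil\eta N\rceil}|\ge3$, then $\sum n_{ab}\ge(2k-2+\eta)N-C$, because the sets $S_\ell$ are nested. By (12), this is the exceptional event.

Otherwise $S_{\lceil\eta N\rceil}=\{a,b\}$. Then $T_{ai}\ge\epsilon^\eta/2$ for $i\ne b$, and $T_{bi}\ge\epsilon^\eta/2$ for $i\ne a$. Now (11) gives the conclusion. ∎

For $a\ne b$, let $P^{ab}$ be $P$ with rows $a,b$ replaced by $e_b,e_a$, and let $\pi^{ab}=(e_a+e_b)/2$. From now on, $h$ denotes the vector with $h_a=1$, $h_b=-1$ and
$$h_i=\mathbb E_P[(-1)^Th_{y_T}\mid y_0=i],$$
where $T$ is the hitting time of $\{a,b\}$. This vector depends only on the other rows. It satisfies $|h_i|\le1$, and $(Ph)_i=-h_i$ for $i\ne a,b$. Set
$$H_{ab}=\frac{\Gamma(k\alpha)^2}{\Gamma(\alpha)^2}\prod_{i\ne a,b}\Big(\frac4{1-h_i^2}\Big)^\alpha.$$

This weight has finite mean. If $h_i\ge0$, then $1-h_i=\sum_lP_{il}(1+h_l)\ge P_{ia}+P_{ii}$. If $h_i\le0$, then likewise $1+h_i\ge P_{ib}+P_{ii}$. So
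$$(1-h_i^2)^{-\alpha}\le(P_{ia}+P_{ii})^{-\alpha}+(P_{ib}+P_{ii})^{-\alpha}.$$
These bounds are independent across $i$. They are integrable because each sum has law $\mathrm{Beta}(2\alpha,(k-2)\alpha)$.

**Proposition A.3.** *Let $\phi$ be a continuous matrix-valued function on the compact set of pairs $(P,\pi)$, where $P$ is stochastic and $\pi$ is a stationary distribution of $P$. Define*
$$X_n(P,\pi)=\sum_{l,i}\pi_l\phi_{li}\,(P^n-P^{n+1})_{li}.$$
*Then*
$$(-1)^nn^\theta\,\mathbb EX_n\to\sum_{a<b}\mathbb E\big[H_{ab}\,X_0(P^{ab},\pi^{ab})\big].$$

*Proof.* Choose $\eta>0$ with $2\eta(\theta+1)<\min\{\alpha,1/2\}$, and set
$$\epsilon=(\log n)^2/n,\qquad\delta=n^{-1+2\eta},\qquad\xi=\delta\sqrt n.$$

*First step: only two-cycles contribute.* Let $E_{ab}=\{P_{ab},P_{ba}\ge1-\delta\}$. By (10), $\Pr(E_{ab})\le C\delta^\theta$.

Since $X_n$ is bounded, the exceptional event of Lemma A.2(ii) contributes $o(n^{-\theta})$. Outside it and all the $E_{ab}$, every slow eigenvalue is of type (i). If there is none, Lemma A.1 makes $X_n$ smaller than every power of $1/n$. If there is one, it gives $|X_n|\le C\epsilon^{1/(k+1)}$, on an event of probability at most $\epsilon^{\theta-o(1)}$. Both contributions are $o(n^{-\theta})$.

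Let $F_{ab}\subseteq E_{ab}$ be the event that, in addition, $P_{ia}+P_{ib}\ge n^{-1/2}$ for all $i\ne a,b$. By (10),
$$\Pr(E_{ab}\setminus F_{ab})\le C\delta^\theta n^{-\alpha}=o(n^{-\theta}).$$
The events $F_{ab}$ with $a<b$ are disjoint once $\delta<\min\{1/2,n^{-1/2}\}$. It remains to evaluate the contribution of each.

*Second step: follow the cycle.* Work on $F_{ab}$. In one step, the mass $p$ outside $\{a,b\}$ becomes at most $\delta+(1-n^{-1/2})p$. It is therefore at most $\xi$ under $\pi$, and at all times for a chain started at $a$ or $b$. Also $\pi_b\ge(1-\delta)\pi_a$ and $\pi_a\ge(1-\delta)\pi_b$. Thus $\pi=\pi^{ab}+O(\xi)$.

Define
$$\delta_a=\sum_iP_{ai}(1+h_i),\qquad\delta_b=\sum_iP_{bi}(1-h_i),\qquad\bar\delta=\frac{\delta_a+\delta_b}2\in[0,2\delta].$$
Then $Ph=-h+\delta_ae_a-\delta_be_b$.

The row vector $\mu_s=\frac12(e_a-e_b)^\top P^s$ sums to zero and has $\ell^1$ mass at most $\xi$ outside $\{a,b\}$. Hence $\mu_s=\frac12(\mu_sh)(e_a-e_b)^\top+O(\xi)$, and
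$$\mu_{s+1}h=(\bar\delta-1)\mu_sh+O(\bar\delta\xi).$$
Since $\mu_0h=1$, summing the geometric series of errors gives $\mu_sh=(\bar\delta-1)^s+O(\xi)$, uniformly in $s$.

The average of rows $a$ and $b$ of $P^s$ is $\pi+O(\xi)$. These two rows therefore equal $\pi\pm\frac12(\bar\delta-1)^s(e_a-e_b)+O(\xi)$, and
$$(-1)^nX_n=(1-\bar\delta)^n\,\frac{\phi_{aa}-\phi_{ab}-\phi_{ba}+\phi_{bb}}2+O(\xi).\tag{13}$$
The error contributes $O(\xi\delta^\theta)=o(n^{-\theta})$.

*Third step: integrate.* Condition on the other rows. Write $\bar\delta=\sum_eb_eP_e$, where $e$ runs over the $2(k-1)$ small entries of rows $a,b$. The coefficient $b_e$ is $1$ for $P_{aa}$ and $P_{bb}$, $(1+h_i)/2$ for $P_{ai}$, and $(1-h_i)/2$ for $P_{bi}$. These entries have joint density
$$\frac{\Gamma(k\alpha)^2}{\Gamma(\alpha)^{2k}}(P_{ab}P_{ba})^{\alpha-1}\prod_eP_e^{\alpha-1}.$$

Substitute $P_e=\tau_e/n$, which produces the factor $n^{-\theta}$. For fixed $\tau$, the indicator of $F_{ab}$ tends to 1, and the fraction in (13) tends to $X_0(P^{ab},\pi^{ab})$. The factor $(1-\bar\delta)^n$ tends to $e^{-\sum b_e\tau_e}$ and is bounded by it. Finally,
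$$\frac{\Gamma(k\alpha)^2}{\Gamma(\alpha)^{2k}}\prod_e\int_0^\infty e^{-b_e\tau}\tau^{\alpha-1}d\tau=H_{ab}.$$
Since $\mathbb EH_{ab}<\infty$, dominated convergence applies jointly in $\tau$ and the other rows. ∎

### A.4 Proof of Theorem 3.3

The derivatives of the integrand in $\mathcal L_\infty$ are bounded, so $G_j=\mathbb Eg_j$ with
$$g_j(P,\pi)=\sum_m\pi_m\Big\langle P_{m,:}-q_m,\ \frac{\partial z^m}{\partial v_j}\Big\rangle.$$
Let $v$ be supported on $\{0,\dots,L\}$, and write $j=L+n$. In the minimal model,
$$\frac{\partial z_i^m}{\partial v_j}=\sum_lW_{ml}\pi_l(P^nP^L)_{li}.$$
In the softmax head, the Markov property gives
$$\frac{\partial z_i^m}{\partial v_j}=\sum_l\pi_m(P^n)_{ml}\,\frac{\mathbb E_P[\omega^m(c\,\mathbb 1\{y_0=i\}-z_i^m)\mid y_{-L}=l]}{\mathbb E_P[\omega^m]},$$
where the conditioning means starting the chain at $l$.

In both cases $g_{L+n}-g_{L+n+1}=X_n$, for a continuous $\phi$ that does not depend on $n$. At $(P^{ab},\pi^{ab})$, the sequence $g_j$ has period two, so $X_0=(-1)^{L+1}(g_1-g_2)$ there. Proposition A.3 now gives the claimed asymptotics, with
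$$A=\sum_{a<b}\mathbb E\big[H_{ab}\,(g_1-g_2)(P^{ab},\pi^{ab})\big].$$

It remains to show that $g_1-g_2>0$ on a two-cycle. Put
$$R_a=1+q_{aa}-q_{ab}>0,\qquad R_b=1+q_{bb}-q_{ba}>0.$$

In the minimal model, $\partial_{v_1}z^a-\partial_{v_2}z^a=\frac12(W_{aa}-W_{ab})(e_b-e_a)$, and symmetrically for $z^b$. Thus
$$g_1-g_2=\tfrac14\big[(W_{aa}-W_{ab})R_a+(W_{bb}-W_{ba})R_b\big]>0.$$

In the softmax head, the chain visits $a$ either at all odd lags or at all even lags, with equal probability. With $\Delta=\sum_j(-1)^{j+1}v_j$, this gives $z^a=c\,(e^\Delta e_b+e_a)/(e^\Delta+1)$, and symmetrically for $z^b$. Differentiating,
$$g_1-g_2=\frac{c\,(R_a+R_b)}{4\cosh^2(\Delta/2)}>0.$$
So $A>0$ in both models. Since $R_a,R_b\le2$, the last formula also gives $A\le C_{k,\alpha}\,c\,e^{-|\Delta|}$. ∎
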